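# Gaussian graphical model-based heterogeneity analysis with many overlapping subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized fusion estimates a mixture of Gaussian graphical models together with its number $K_0$ of subgroups. Suppose that there are $n$ subjects, $p$ variables, $K$ candidate subgroups, and at most $s$ nonzero off-diagonal entries per precision matrix. The existing theory provides an unspecified local maximum with total error $K_0^2\sqrt{(s+p)\log p/n}$ when $n\gg K^2K_0^4(s+p)\log p$. We show that the global maximizer of the likelihood over an explicit constrained class is, under suitable tuning, a local maximum of the same objective for every $K\ge K_0$. It recovers $K_0$ and all graphs, and has total error $K_0^{3/2}\sqrt{(s+p)/n}$, when $n\gg K_0(s+p)\log n\cdot\min(K_0,\log^{20}n)$. This rate is minimax optimal, and the sample size is optimal for parameter estimation up to logarithmic factors. We assume comparable weights, bounded eigenvalues, polynomially bounded means, a minimal signal condition, and a fixed positive distance between subgroups. We also assume that balls whose radius is a large multiple of $\sqrt{\log(eK_0)}$ contain boundedly many subgroups. Subgroups may therefore overlap so heavily that individual subjects cannot be classified.

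**KEYWORDS**
diverging number of subgroups, Gaussian graphical model, minimax rate, penalized fusion, unsupervised heterogeneity analysis

## 1 | INTRODUCTION

Patients with one diagnosis, or cells of one nominal type, often form subgroups that differ in how their measurements depend on one another. Larger studies reveal more subgroups, and related subgroups are often too similar for a subject to be assigned to one of them with confidence. We ask how many subjects are needed to count such subgroups and to estimate the network of each.

A mixture of Gaussian graphical models (GGMs) is the standard model for this task. Danaher *et al.* (2014) treat known memberships. Gao *et al.* (2016) and Hao *et al.* (2018) treat unknown memberships with a known number of subgroups. The theory of the latter needs a good initial value and posterior membership probabilities close to zero or one. Ren *et al.* (2021) introduce a fusion penalty that also selects the number of subgroups. Their Theorem 1, which is our starting point, establishes consistency of this number, a rate of convergence, and sparsistency for some local maximum. Its sample size requirement grows at least as $K_0^6$, whereas the requirement with known memberships is linear in $K_0$.

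Sharper dependence on $K_0$ is known in simpler models. For spherical components, Regev and Vijayaraghavan (2017) show that pairwise separation of order $\sqrt{\log K_0}$ marks the boundary of polynomial sample complexity. Under such separation, Kwon and Caramanis (2020) reach accuracy $\varepsilon$ with $\widetilde O\{\max(K_0p/\varepsilon^2,K_0^3p)\}$ observations. Romanov *et al.* (2022) determine when random spherical centers can be learned as easily as from labeled data. For close components with known covariance, Gassiat and Naulet (2026) study estimation of the order, and Nguyen *et al.* (2026) bound parameter error by Hellinger distance. Liu and Moitra (2021) and Bakshi *et al.* (2022) prove dimension-free identifiability for general covariances, with bounds that depend on the number of components.

Our goal is to obtain the optimal dependence on $K_0$ with unknown sparse precision matrices, unknown $K_0$, and overlapping subgroups. Two arguments make this possible. The first bounds parameter error by Hellinger distance, with a constant that depends on neither $p$ nor $K_0$. The second repairs the badly fitted subgroups of a candidate while keeping the others. It removes a factor of $K_0$ that a bound on the overall density error would lose.

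## 2 | METHODS

Write $\Upsilon=(\mu,\Theta)$ for a mean and a precision matrix, $f_\Upsilon$ for the Gaussian density, and $\|\Upsilon\|^2=\|\mu\|_2^2+\|\Theta\|_F^2$. We call $wf_\Upsilon$, with $w>0$, an *atom*. The observations $x_1,\ldots,x_n\in\mathbb R^p$ are independent with density
$$f^*=\sum_{l=1}^{K_0}\pi_l^*f_l^*,\qquad f_l^*=f_{\Upsilon_l^*}.$$
Put $b=\min_{k\ne l}\|\Upsilon_k^*-\Upsilon_l^*\|$, $q=s+p$, and $\ell(f)=\sum_i\log f(x_i)$.

### 2.1 | Estimation

The objective of Ren *et al.* (2021), with $K$ candidate subgroups $\Omega=(\Upsilon_1,\ldots,\Upsilon_K)$, is
$$\frac1n\ell\Big(\sum_{k=1}^K\pi_kf_{\Upsilon_k}\Big)-\sum_{k,j}P_{\lambda_1}(|\mu_{kj}|)-\sum_k\sum_{i\ne j}P_{\lambda_2}(|\theta_{kij}|)-\sum_{k<k'}P_{\lambda_3}(\|\Upsilon_k-\Upsilon_{k'}\|).\tag{1}$$
Here $P_\lambda$ is nondecreasing, $P_\lambda(0)=0$, $P_\lambda'(0+)=\lambda$, and $P_\lambda$ is constant on $[a\lambda,\infty)$ for a fixed $a>0$. The minimax concave and smoothly clipped absolute deviation penalties have these properties.

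Let $\bar K$ be an upper bound for $K_0$. Define $\mathcal G(M,R,\beta)$ as the class of densities $\sum_{k=1}^m\pi_kf_{\Upsilon_k}$, with $m\le\bar K$, that satisfy the following.

**Condition 1.** The numbers $m\pi_k$ and the eigenvalues of $\Theta_k$ lie in $[1/M,M]$, and $\|\mu_k\|_2\le Mn$.

**Condition 2.** Each $\Theta_k$ has at most $s$ nonzero off-diagonal entries. These entries, and the nonzero entries of $\mu_k$, are at least $\beta$ in absolute value.

**Condition 3.** $\|\Upsilon_k-\Upsilon_l\|\ge1/M$ for $k\ne l$.

**Condition 4.** Every open ball of radius $R\sqrt{\log(em)}$ contains at most $M$ of the $\Upsilon_k$.

We study any global maximizer
$$\widehat f=\sum_{l=1}^{\widehat K_0}\widehat\pi_lf_{\widehat\Upsilon_l}\in\operatorname*{argmax}_{f\in\widehat{\mathcal G}}\ell(f),\qquad \widehat{\mathcal G}=\mathcal G(2M,R/2,\beta/2).\tag{2}$$
The parameter set is compact, so a maximizer exists.

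#### 2.1.1 | Rationale

Conditions 2 and 3 are constrained forms of the sparsity and fusion penalties: an entry or a difference is either zero or bounded away from zero. Fan and Lv (2013) use such thresholded parameter spaces in regression.

Condition 4 limits how many subgroups may crowd together. It does not require them to be distinguishable subject by subject, because up to $M$ of them may lie at mutual distance $1/M$. It is vacuous when $K_0\le M$. The lower bounds of Regev and Vijayaraghavan (2017) and Gassiat and Naulet (2026) indicate why some restriction of this kind is needed.

### 2.2 | Statistical properties

All of $p,s,K_0,\bar K,\beta$, and $f^*$ may depend on $n$. Define
$$r_n=\left\{\frac{K_0\,q\log n}{n}\,\min(K_0,\log^{20}n)\right\}^{1/2}.$$

**Theorem 1.** *Fix an integer $M\ge2$. There is $R_0=R_0(M)$ such that the following holds for each fixed $R\ge R_0$. Suppose that $f^*\in\mathcal G(M,R,\beta)$, $\bar Kq\log n=o(n)$, and $r_n=o\{\min(1,\beta)\}$. Then, after relabeling:*

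1. *(Consistency of $\widehat K_0$)* $P(\widehat K_0=K_0)\to1$.

2. *(Rate of convergence)* $\max_l\|\widehat\Upsilon_l-\Upsilon_l^*\|=O_p(r_n)$, *and*
$$\sum_{l=1}^{K_0}\big(\|\widehat\mu_l-\mu_l^*\|_2+\|\widehat\Theta_l-\Theta_l^*\|_F\big)=O_p\big(K_0^{3/2}\sqrt{q/n}\big).$$

3. *(Sparsistency) With probability tending to one, $\widehat\mu_l$ and $\widehat\Theta_l$ have the supports of $\mu_l^*$ and $\Theta_l^*$ for all $l$.*

4. *(Local maximum) Suppose also that*
$$\min(\lambda_1,\lambda_2)\gg\sqrt{K_0q\log n/n},\qquad a\max(\lambda_1,\lambda_2)\le\beta/2,\qquad 0<a\lambda_3\le b/2.$$
*With probability tending to one, for every $K\ge K_0$, any splitting of the atoms of $\widehat f$ into $K$ positively weighted copies is a local maximum of* (1).

Tuning parameters as in part 4 exist under the hypotheses of the theorem. The requirements compare as follows.

| | Ren *et al.* (2021) | Theorem 1 |
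|---|---|---|
| Estimator | some local maximum of (1) | the maximizer (2), also a local maximum of (1) |
| Sample size | $K^2K_0^4\,q\log p$ | $K_0\,q\log n\cdot\min(K_0,\log^{20}n)$ |
| Total error | $K_0^2\sqrt{q\log p/n}$ | $K_0^{3/2}\sqrt{q/n}$ |
| Minimal signal | $K_0^2\sqrt{q\log p/n}$ | $r_n$ |

The bound $\bar K$ may be any sequence with $K_0\le\bar K=o\{n/(q\log n)\}$, and $K$ is unrestricted. The next result shows that known memberships would not improve the rate.

**Theorem 2.** *Let $R\ge1$ and $\beta\ge\sqrt{K_0/n}$. Let $f^*\in\mathcal G(M,R,\beta)$ have exactly $s$ nonzero off-diagonal entries in each precision matrix. Consider any estimator with $K_0$ subgroups, even one that observes the memberships. There is a member of $\widehat{\mathcal G}$, with the weights and supports of $f^*$, under which its total error, minimized over labelings, is at least*
$$c(M)\,K_0\min\{1,\sqrt{K_0q/n}\}$$
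*with probability at least $1/7$.*

In particular, the average error per subgroup cannot tend to zero uniformly unless $n\gg K_0q$. Proofs are in the Supporting Information.

### 2.3 | Computation

Problem (2) is nonconvex, and we give no efficient algorithm for it. Part 4 places its solution among the local maxima of (1). It does not assert that the algorithm of Ren *et al.* (2021) reaches that solution.

## 3 | DISCUSSION

Under Conditions 1–4, latent memberships and an unknown number of subgroups cost only a constant factor in total error, once the sample size is nearly linear in $K_0$.

The comparison with the earlier theorem has limits. We do not claim that our conditions follow from its supplementary Conditions B.1–B.5. Its displayed hypotheses allow $b\to0$, whereas we keep $b$ bounded away from zero. For bounded $K_0$, our signal condition is slightly stronger, and the gains are the explicit estimator, the freedom in $K$, and the removal of the logarithm from the rate.

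The estimator uses $M,R,\beta,s$, and $\bar K$. We do not claim that the factor $\sqrt q$ in the signal condition, or the exponent 20, is necessary. Adaptation to these inputs and efficient computation remain open.

## SUPPORTING INFORMATION

Let $L=\log n$, $N=n/K_0$, and $\epsilon=\sqrt{qL/N}$. Let $z_i$ be the latent membership of $x_i$. For nonnegative functions, $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For two atoms, put
$$\delta=|\log(w'/w)|+\|\Upsilon'-\Upsilon\|.$$
A *quadratic* is a polynomial of degree at most two, and $\|v\|_\Upsilon=(E_\Upsilon v^2)^{1/2}$. In Sections S.1 and S.2, constants depend only on $H$. Afterwards they depend on $M$ and $R$, and $n$ is taken large.

### S.1 | Gaussian quadratics

**Lemma 1.** *Let $\Theta,\Theta'$ have eigenvalues in $[1/H,H]$, let $d=\|\Upsilon-\Upsilon'\|$, and let $v$ be a quadratic.*

(a) $\int\sqrt{f_\Upsilon f_{\Upsilon'}}\le e^{-cd^2}$.

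(b) $|E_{\Upsilon'}v|\le C(1+d)^2\|v\|_\Upsilon$ *and* $\mathrm{sd}_{\Upsilon'}(v)\le C(1+d)\,\mathrm{sd}_\Upsilon(v)$.

(c) *If $v=\log(w'f_{\Upsilon'}/wf_\Upsilon)$, then $\mathrm{sd}_\Upsilon(v)\asymp d$ and $|E_\Upsilon v-\log(w'/w)|\le Cd^2$. Hence $\|v\|_\Upsilon\asymp\delta$ when $d\le1$.*

(d) *If $\|v\|_\Upsilon=1$, then $E_\Upsilon|v|^j\le j^j$, $P_\Upsilon(|v|>t)\le Ce^{-ct}$, and $P_\Upsilon(|v|\le t)\le C\sqrt t$. If $\|v\|_\Upsilon\le1/10$, then $\|e^v-1\|_\Upsilon\le C\|v\|_\Upsilon$.*

*Proof.* Put $\Sigma=\Theta^{-1}$, $\bar\Sigma=(\Sigma+\Sigma')/2$, and $\nu=\mu'-\mu$. Minus the logarithm of the integral in (a) equals
$$\tfrac18\nu^\top\bar\Sigma^{-1}\nu+\tfrac12\log\det\bar\Sigma-\tfrac14\log\det\Sigma-\tfrac14\log\det\Sigma'.$$
Strong concavity of $\log\det$ on matrices with bounded eigenvalues gives (a).

Write $v=v_0+g^\top(x-\mu)+(x-\mu)^\top A(x-\mu)-\mathrm{tr}(A\Sigma)$ with $A$ symmetric. Then $E_\Upsilon v=v_0$ and $\mathrm{sd}_\Upsilon(v)\asymp\|g\|_2+\|A\|_F$. Under $\Upsilon'$, the linear coefficient is $g+2A\nu$ and the mean is $v_0+g^\top\nu+\nu^\top A\nu+\mathrm{tr}\{A(\Sigma'-\Sigma)\}$. This gives (b).

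In (c), $g=\Theta'\nu$ and $A=(\Theta-\Theta')/2$. Also, $\log(w'/w)-v_0$ is the Kullback–Leibler divergence, which is at most $Cd^2$.

The moment bound in (d) is hypercontractivity (Janson, 1997, Theorem 5.10). It implies the tail bound and, through the exponential series, the last assertion. The small-ball bound is the inequality of Carbery and Wright (2001). ∎

### S.2 | From Hellinger distance to parameters

We restrict densities to random circles, a device that Kane (2011) used for Gaussian polynomials. Let $\mathcal T$ denote the real trigonometric polynomials of degree at most two.

**Lemma 2.** *Let $\Psi=\Psi_1+\cdots+\Psi_J$. Each $\Psi_l$ is either $\pm e^{u_l}$, with $d_l=1$, or $e^{u_l+v_l}-e^{u_l}$, with $d_l=\|v_l\|_\infty$. Suppose that all $u_l,v_l\in\mathcal T$ are bounded by $B$. Suppose also that the difference of any two exponents from different terms has oscillation at least $1/B$. Then*
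$$\int_0^{2\pi}|\Psi|\ge c(J,B)\max_ld_l.$$

*Proof.* First, no relation $\sum_jp_je^{u_j}\equiv0$ holds when the $p_j$ are nonzero complex trigonometric polynomials and the $u_j\in\mathcal T$ have nonconstant differences. Otherwise, take a shortest such relation, which has at least two terms. Divide by $e^{u_1}$ and apply $\prod_{|k|\le\deg p_1}(d/d\phi-\mathrm ik)$. The first term vanishes. Each factor maps $pe^u$ to $(p'+u'p-\mathrm ikp)e^u$. For nonconstant $u$, the highest frequency of $u'p$ exceeds that of $p$, so the other terms survive. This produces a shorter relation.

If the lemma fails, there is a sequence with $\int|\Psi|/d\to0$, where $d=\max_l d_l>0$. Pass to a subsequence along which the types of the terms are fixed and $u_l$, $v_l$, $d$, and $v_l/d$ converge. If $d\to0$, then $\Psi_l/d\to e^{u_l}\lim(v_l/d)$, and at least one limit is nonzero. If $d$ has a positive limit, then again at least one $\Psi_l/d$ has a nonzero limit. Exponents from different terms still have nonconstant differences, which contradicts the first paragraph. ∎

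**Proposition 1.** *For each integer $H\ge2$ there are $c,R_*>0$ with the following property. Call a sum of at most $HK_0$ atoms* regular *if:*

- *its weights lie in $[1/(HK_0),H/K_0]$ and its eigenvalues lie in $[1/H,H]$;*
- *its parameters are at least $1/H$ apart;*
- *every open ball of radius $\varrho_*=R_*\sqrt{\log(eK_0)}$ contains at most $H$ of them.*

*Given regular $f$ and $f'$, pair an atom of $f$ with an atom of $f'$ when their parameters are within $1/(4H)$. A* site *is a pair or an unpaired atom. Let $\delta_l$ be $\delta$ for a pair and $1$ for an unpaired atom. Then*
$$h^2(f,f')\ge\frac c{K_0}\sum_{\text{sites }l}\delta_l^2.$$

*Proof.* The pairs are disjoint, and atoms in different sites are more than $1/(4H)$ apart. Give each site a reference atom $w_lf_l$, taken from $f$ for a pair. Let $d_{kl}$ be the distance between reference parameters, and put
$$\gamma_k=E_{f_k}\frac{|f-f'|}{f+f'}.$$
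Since $\sum_kw_kf_k\le f+f'$, Jensen's inequality gives
$$\sum_kw_k\gamma_k^2\le\int\frac{(f-f')^2}{f+f'}\le2h^2(f,f').$$
It therefore suffices to show that $\sum\delta_k^2\le C\sum\gamma_k^2$.

Radii $1=t_1<\cdots<t_{2H+1}<\varrho_*$ will be chosen below. Fix a site $k$. At most $2H$ sites, including $k$, have $d_{kl}<\varrho_*$. Hence for some $j\le2H$ no site has $t_j<d_{kl}\le t_{j+1}$. Call $l$ *inner* if $d_{kl}\le t_j$ and *outer* otherwise. Split accordingly:
$$\frac{f'-f}{w_kf_k}=\Psi+\Psi',\qquad\frac{f'+f}{w_kf_k}=S+T,$$
where $\Psi,S$ are the inner parts and $S\ge1$. Let $\bar\delta\ge\delta_k$ be the largest inner $\delta_l$. Put $u_l=\log(w_lf_l/w_kf_k)$. For a pair, let $v_l$ be the log-ratio of its second atom to its reference atom.

*Inner sites.* Let $\xi,\xi'$ be independent standard normal vectors, and set
$$x(\phi)=\mu_k+\Theta_k^{-1/2}(\xi\cos\phi+\xi'\sin\phi).$$
Each $x(\phi)$ has density $f_k$, and $x(0)$ and $x(\pi/2)$ are independent. A quadratic $v$ restricts to a member of $\mathcal T$ whose supremum norm has second moment at most $5E_{f_k}v^2$.

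Apply Lemma 1(b),(c) under $f_k$, with constants depending on $t_j$. The inner $u_l$ have bounded norms, and the inner $v_l$ have norms of order $\delta_l$. A difference of exponents from two inner sites has standard deviation bounded below.

Now use Markov's inequality for the supremum norms. Use the small-ball bound for $v_l(x(0))$, and for the change of each exponent difference between $\phi=0$ and $\phi=\pi/2$. For some $B=B(H,t_j)$, with probability at least $1/2$, the hypotheses of Lemma 2 hold and $\delta_l/B\le\|v_l\|_\infty\le B\delta_l$ for all inner pairs. On this event, $S\le C_j$ and $|\Psi|\le C_j\bar\delta$ on the whole circle, and the average of $|\Psi|$ is at least $c_j\bar\delta$. Moreover,
$$\frac{|\Psi+\Psi'|}{S+T}\ge\frac{|\Psi|}S-|\Psi|\min(1,T)-\frac{|\Psi'|}{1+T}.\tag{S1}$$

*Outer sites.* Let $T_l$ be the contribution of site $l$ to $T$, and set $v_l=1$ for an unpaired atom. Since $|e^v-1|\le|v|(1+e^v)$, the last term of (S1) is at most $\sum_{\rm outer}|v_l|T_l^{3/4}$. Also $\min(1,T)\le\sum_{\rm outer}T_l^{3/4}$. For the Gaussian density $g$ of any atom in site $l$, the Cauchy–Schwarz inequality and Lemma 1 give
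$$\int|v_l|f_k^{1/4}g^{3/4}\le(E_gv_l^2)^{1/2}\Big(\int\sqrt{f_kg}\Big)^{1/2}\le C\delta_le^{-cd_{kl}^2}.$$
The same bound without $\delta_l$ holds when $v_l$ is replaced by 1. Average (S1) over the circle and integrate over the event above. After adjusting constants,
$$\gamma_k\ge c_j\bar\delta-C_j\sum_{l\text{ outer}}e^{-cd_{kl}^2}(\bar\delta+\delta_l),$$
where $c_j,C_j$ depend only on $H$ and $t_j$.

Choose $t_{j+1}>t_j$ recursively so that $C_je^{-ct_{j+1}^2}\le c_j/(16H)$. Then choose $R_*>t_{2H+1}$ so that $C_je^{-c\varrho_*^2}\le c_j/(16HK_0)$ for all $j$ and $K_0$. Define $A_{kl}=1/(16H)$ if $d_{kl}<\varrho_*$, and $A_{kl}=1/(16HK_0)$ otherwise. This symmetric matrix has row sums at most $1/4$, and
$$\tfrac34\delta_k\le\frac{\gamma_k}{\min_jc_j}+\sum_lA_{kl}\delta_l.$$
Taking Euclidean norms completes the proof. ∎

### S.3 | A global bound

We use the likelihood-ratio method of Wong and Shen (1995). Let $Y(x,z)\ge0$ range over a fixed family with at most $e^{CmqL}$ members of index $m\ge1$. Apply Markov's inequality to $\prod_iY(x_i,z_i)^{1/2}$ and take a union bound. With probability tending to one, all members satisfy
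$$\sum_i\log Y(x_i,z_i)\le2n(E\sqrt Y-1)+C'mqL.\tag{S2}$$

Let $\mathcal A$ be the set of atoms with $n^{-2}\le w\le1$, $\|\mu\|_2\le4Mn$, eigenvalues in $[1/(4M),4M]$, and at most $s+2$ nonzero off-diagonal entries. There is a fixed set of at most $e^{CqL}$ *brackets* such that each atom of $\mathcal A$ lies below a bracket of integral at most $(1+n^{-3})w$.

To construct it, round $w$ upward to $w'$ on the grid $n^{-10}\mathbb Z$, and round $\Upsilon$ to $\Upsilon'$ on the same grid, keeping zeros. Then $\|\Upsilon-\Upsilon'\|\le n^{-9}$. Comparing quadratic forms and determinants gives
$$wf_\Upsilon\le e^{Cn^{-4}}w'f_{(\mu',(1-n^{-5})\Theta')},$$
and the right side serves as the bracket.

Apply (S2) to sums of brackets divided by $f^*$. With probability tending to one, every density $f$ made of $m\le n$ atoms of $\mathcal A$ satisfies
$$\ell(f)-\ell(f^*)\le-nh^2(f,f^*)+CmqL.\tag{S3}$$
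Since $f^*\in\widehat{\mathcal G}$, it follows that $h^2(\widehat f,f^*)\le C\widehat K_0qL/n=o(1)$.

Next consider $f,f'\in\widehat{\mathcal G}$ with $m\le m'$ atoms. By Condition 4 and Lemma 1(a), for large $R$ the affinities $\int\sqrt{f_\Upsilon f_{\Upsilon'}}$ between one component of $f$ and all components of $f'$ sum to at most $2M+1$. Hence
$$\int\sqrt{ff'}\le2M(2M+1)\sqrt{m/m'}.$$
Thus $\widehat K_0/K_0$ is bounded above and below by constants depending only on $M$.

We can now fix $H=H(M)$, and then $R_0$, so that $\widehat f$, $f^*$, and all small perturbations of $f^*$ are regular. Their subsums are regular too. Proposition 1 yields
$$\sum_{\text{sites}}\delta_l^2\le CK_0^2qL/n.$$
If $K_0\le L^{20}$, the right side equals $Cr_n^2\to0$, so there is no unpaired atom. In that case, with probability tending to one,
$$\widehat K_0=K_0,\qquad\max_l\delta_l\le Cr_n.\tag{S4}$$

### S.4 | Many subgroups

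We now prove (S4) when $K_0>L^{20}$. Here $L^{10}\epsilon=r_n=o\{\min(1,\beta)\}$, so $N\ge qL^{21}$.

Put $\varrho=R\sqrt{\log(eK_0)}$. Link two true subgroups if their distance is below $\varrho/M$, and call the connected components *families*. Let $F(k)$ be the family of $k$. By Condition 4, a family has at most $M$ members and diameter at most $\varrho=O(\sqrt L)$. Enlarge $R_0$ so that parameters at distance at least $\varrho/(2M)$ have affinity at most $K_0^{-3}$.

Write $E_k$ and $\|\cdot\|_k$ for expectation and norm under $f_k^*$, and define
$$\tau_{ik}=\frac{\pi_k^*f_k^*(x_i)}{f^*(x_i)},\qquad\omega_{ik}=\tau_{ik}\sum_{l\notin F(k)}\tau_{il},\qquad D_{ik}=L+\max_{l\in F(k)}\|\Upsilon_l^*-\Upsilon_{z_i}^*\|.$$
Call $(i,k)$ *near*, written $i\sim k$, if $D_{ik}\le3L$, and *far* otherwise. This depends on $k$ only through its family, and $i\sim z_i$ always holds. Let $\mathcal V$ be the set of quadratics whose Hessian has at most $2s$ nonzero off-diagonal entries.

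**Lemma 3.** *With probability tending to one, the following hold for all $i,k$ and all $v\in\mathcal V$ with $\|v\|_k=1$.*

(a) $\tau_{ik}\le e^{-c_0D_{ik}^2}$ *for far pairs, where $c_0>0$ is a constant.*

(b) $|v(x_i)|\le C\sqrt q\,LD_{ik}^2$.

(c) $|\sum_i\tau_{ik}v(x_i)-n\pi_k^*E_kv|\le CN\epsilon$.

(d) $\sum_iD_{ik}^{-2}v(x_i)^2\,1\{|v(x_i)|>L^2D_{ik}^2\}\le CqL^3$.

(e) $\sum_{i\sim k}t_iv(x_i)^2\le C(L^8\sum_it_i+qL^5)$ *for all $t_i\in[0,1]$. Also $\sum_{i\sim k}\omega_{ik}v(x_i)^2\le NL^{-9}$.*

(f) *For each family $F$ and all $v_k\in\mathcal V$, $k\in F$, put $Q_i=\sum_{k<l\in F}\tau_{ik}\tau_{il}\{v_k(x_i)-v_l(x_i)\}^2$. Then*
$$\sum_{i\sim F}Q_i\le\sum_{k\in F}(n\pi_k^*-cN)\|v_k\|_k^2.$$

*Proof.* (a) A far pair has $\|\Upsilon_k^*-\Upsilon_{z_i}^*\|\ge D_{ik}/2$. Apply Markov's inequality to $(f_k^*/f_{z_i}^*)^{1/2}$, using Lemma 1(a). Each failure probability is at most $e^{-cL^2}$.

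(b) Condition on the memberships and put $\bar v_i=\{v(x_i)-E_{z_i}v\}/D_{ik}$. Lemma 1 gives, for each fixed quadratic,
$$|E_{z_i}v|\le CD_{ik}^2\|v\|_k,\qquad P(|\bar v_i|>t\|v\|_k)\le Ce^{-ct}.$$
Expand $v$ in the constant and the $f_k^*$-centered monomials of degrees one and two in $x-\mu_k^*$. The coefficients have $\ell_1$ norm at most $C\sqrt q$. With probability tending to one, every basis element has $|\bar v_i|\le CL$ for all $i,k$. Hence $|\bar v_i|\le C\sqrt qL$, which gives (b).

(c) We have $E|\tau_{ik}v(x_i)|^j\le\pi_k^*j^j$. The set $\mathcal V$ is a union of at most $e^{CqL}$ subspaces of dimension at most $Cq$. Bernstein's inequality on $1/2$-nets of their unit spheres gives (c).

(d) We use Maurey's sampling argument (Pisier, 1981). Fix a dyadic level $t\in[L^2/4,C\sqrt qL]$, and let $J=\lceil C_1qL^2/t^2\rceil$ for a large constant $C_1$. Sample $J$ signed basis elements, with probabilities proportional to the absolute coefficients, to form an unbiased approximation $v'$ of $v$. Fix the scale at $C\sqrt q/J$ by allowing the zero element. Over this sampling,
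$$E(\bar v_i'-\bar v_i)^2\le Ct^2/C_1,\qquad E\|v'\|_k^2\le1+Cq/J\le Ct^2/(C_1L^2).$$
Thus some realization has $\|v'\|_k\le Ct/(\sqrt{C_1}L)$ and has $|\bar v_i'|>t/2$ for at least half of the indices with $|\bar v_i|>t$.

There are at most $n^{3J}$ possible $v'$. For a fixed one obeying this norm bound, the events $|\bar v_i'|>t/2$ are independent and have probability at most $n^{-2}$. The chance that $6J$ of them occur is at most $n^{-6J}$. A union bound over $v'$, $k$, and $t$ gives
$$\#\{i:|\bar v_i|>t\}\le12J\le CqL^2/t^2.$$
Summing over $O(L)$ levels gives $\sum_i\bar v_i^2\,1\{|\bar v_i|>L^2/2\}\le CqL^3$. Finally, $|v(x_i)|>L^2D_{ik}^2$ implies $|\bar v_i|\ge|v(x_i)|/(2D_{ik})>L^2/2$. This proves (d).

(e) The first bound follows from (d). For $l\notin F(k)$,
$$E\tau_{ik}\tau_{il}\le\int\sqrt{\pi_k^*f_k^*\pi_l^*f_l^*}\le CK_0^{-4}.$$
Bernstein's inequality gives $\sum_i\omega_{ik}\le C(NK_0^{-2}+L)$ for all $k$. Now take $t_i=\omega_{ik}$.

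(f) Normalize so that $\sum_{k\in F}\|v_k\|_k^2=1$. By (d),
$$\sum_{i\sim F}Q_i\le\sum_{i\sim F}\min(Q_i,CL^8)+CqL^5.$$
Also $EQ_i\le C/K_0$. Apply Bernstein's inequality to the truncated variables on an $n^{-5}$-net of size $e^{CqL}$, and extend from the net by (b). The sum is then at most
$$nEQ_1+C\sqrt{NqL^9}+CqL^9=nEQ_1+o(N).$$
With $f_F=\sum_{k\in F}\pi_k^*f_k^*\le f^*$, we have
$$EQ_1\le\sum_{k\in F}\pi_k^*\|v_k\|_k^2-\int\frac{(\sum_{k\in F}\pi_k^*f_k^*v_k)^2}{f_F}.$$
The last integral equals $\lim_{t\to0}4t^{-2}h^2(f_F,\sum_{k\in F}\pi_k^*f_k^*e^{tv_k})$. For small $t$ the summands are atoms, so Proposition 1 and Lemma 1(c) bound this limit below by $c/K_0$. ∎

We work on the event of Lemma 3.

**Step 1: A concave surrogate.** For $u=(u_1,\ldots,u_{K_0})$, write $f_u=\sum_k\pi_k^*f_k^*e^{u_k}$. Define
$$\Phi(f)=\ell(f)-\ell(f^*)-n\int f,\qquad\Gamma_i(y)=\log\sum_k\tau_{ik}e^{y_k}-\sum_k\tau_{ik}y_k.$$
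Fix a smooth odd nondecreasing $\chi$ with bounded first and second derivatives, $\chi(t)=t$ on $[-1,1]$, and $|\chi(t)|\le\min(|t|,2)$. Put $y_{ik}(u)=\chi(u_k(x_i))$ for near pairs and $y_{ik}(u)=0$ for far pairs. Define
$$\Phi^\circ(u)=\sum_i\Big\{\sum_k\tau_{ik}u_k(x_i)+\Gamma_i(y_i(u))\Big\}-n\sum_k\pi_k^*E_ke^{u_k}.$$
Replacing each $y_{ik}(u)$ by $u_k(x_i)$ would give $\Phi(f_u)$.

Let $\kappa_{ik}=D_{ik}^2/L^4$ and
$$\xi_i(u)=\sum_k|u_k(x_i)|\,1\{|u_k(x_i)|>\kappa_{ik}\}.$$
The function $\Gamma_i$ is 2-Lipschitz in the maximum norm. Near coordinates below $\kappa_{ik}$ are not clipped. Far coordinates below $\kappa_{ik}$ satisfy $\tau_{ik}e^{|u_k(x_i)|}\le n^{-4}$ by Lemma 3(a). Therefore
$$|\Phi(f_u)-\Phi^\circ(u)|\le1+2\sum_i\xi_i(u).\tag{S5}$$

Suppose that $u_k\in\mathcal V$ and $\|u_k\|_k\le L^{-6}$ for all $k$. We claim that, for $v_k\in\mathcal V$,
$$\frac{d^2}{dt^2}\Phi^\circ(u+tv)\Big|_{t=0}\le-cN\sum_k\|v_k\|_k^2.\tag{S6}$$
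Let $\sigma_{ik}=\tau_{ik}e^{y_{ik}}/\sum_l\tau_{il}e^{y_{il}}\le e^4\tau_{ik}$. Let $\dot y_{ik}$ and $\ddot y_{ik}$ be the derivatives of $y_{ik}$ along $v$. The second derivative of the $i$th summand is
$$\sum_{k<l}\sigma_{ik}\sigma_{il}(\dot y_{ik}-\dot y_{il})^2+\sum_k(\sigma_{ik}-\tau_{ik})\ddot y_{ik}.$$
Terms joining different families total at most $C\sum_{k:\,i\sim k}\omega_{ik}v_k(x_i)^2$. For the terms within one family $F$, only indices $i\sim F$ contribute, and there are three cases.

- Some $k\in F$ has $|u_k(x_i)|>\kappa_{ik}$. By Lemma 3(d), there are at most $Cq$ such indices. By Lemma 3(e), they contribute at most $CqL^8\sum_{k\in F}\|v_k\|_k^2$. In the other two cases $\ddot y_{ik}=0$ for $k\in F$.
- Otherwise, suppose that $\sum_{l\notin F}\tau_{il}>1/L$. The contribution is at most $CL\sum_{k\in F}\omega_{ik}v_k(x_i)^2$.
- In the remaining case, $\sigma_{ik}\le(1+C/L)\tau_{ik}$ for $k\in F$. The contribution is at most $(1+C/L)Q_i$.

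Lemma 1(d) gives $E_k(v_k^2e^{u_k})\ge(1-CL^{-6})\|v_k\|_k^2$. Together with Lemma 3(e),(f), these bounds prove (S6).

Let $\zeta(u)=\max_{i,k}|y_{ik}(u)|\le2$. The formula for $\sigma_{ik}$ gives
$$|\sigma_{ik}-\tau_{ik}|\le C\tau_{ik}\max_{l\in F(k)}|y_{il}|+C\zeta(u)\omega_{ik}.$$
Use Lemma 3(c),(e), the bound $\sum_i\tau_{ik}\le CN$, and the Cauchy–Schwarz inequality. The derivative in block $k$ along $v\in\mathcal V$ then satisfies
$$|\partial_k\Phi^\circ(u)[v]|\le CN\Big\{\epsilon+L^{-9}\zeta(u)+L^8\max_{l\in F(k)}\|u_l\|_l\Big\}\|v\|_k.\tag{S7}$$

**Step 2: A reference fit.** Put $\eta=L^{-7}$. Let $\mathcal U_k$ consist of the log-ratios $\log(wf_\Upsilon/\pi_k^*f_k^*)$ with $\delta\le\eta$ for which $\Upsilon$ vanishes wherever $\Upsilon_k^*$ does. Let $\widetilde u$ maximize $\Phi^\circ$ over $\mathcal U=\prod_k\mathcal U_k$, and put $\psi=\max_k\|\widetilde u_k\|_k$.

Compare $\widetilde u$ with the point obtained by setting the blocks of one family to zero. Applying (S6) along the segment, and (S7) at that point, gives
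$$\psi\le C\{\epsilon+L^{-9}\zeta(\widetilde u)\}.\tag{S8}$$
In particular $\psi\le CL^{-9}$, so $\widetilde u$ is interior. The bound (S7) at $\widetilde u$ is then $o(N)\|v\|_k$.

With $\nu=\mu-\mu_k^*$ and $\Delta=\Theta-\Theta_k^*$, the members of $\mathcal U_k$ have the form
$$u_0+\nu^\top(\Theta_k^*+\Delta)(x-\mu_k^*)-\tfrac12\{(x-\mu_k^*)^\top\Delta(x-\mu_k^*)-\mathrm{tr}(\Delta\Theta_k^{*-1})\}.$$
The coordinates $(u_0,\nu,\Delta)$ range over a neighborhood of zero in a linear space. Hence $u_k-\widetilde u_k$ is a tangent vector at $\widetilde u_k$ plus $(\nu-\widetilde\nu)^\top(\Delta-\widetilde\Delta)(x-\mu_k^*)$. This remainder has norm $O(\|u_k-\widetilde u_k\|_k^2)$, and the derivative vanishes on tangent vectors. Thus (S6) gives, for $u\in\mathcal U$,
$$\Phi^\circ(u)\le\Phi^\circ(\widetilde u)-cN\sum_k\|u_k-\widetilde u_k\|_k^2.\tag{S9}$$

We next use a leave-one-out comparison, as in El Karoui *et al.* (2013). Let $\widetilde u^{(i)}$ be a measurable maximizer over $\mathcal U$ when the $i$th summand is omitted. It is independent of $(x_i,z_i)$. By Lemma 3(a),(b), that summand is $C\sqrt qL^3$-Lipschitz in $\max_k\|\cdot\|_k$ on $\mathcal U$. Optimality of $\widetilde u^{(i)}$ and (S9) give
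$$\max_k\|\widetilde u_k-\widetilde u_k^{(i)}\|_k\le C\sqrt qL^3/N.$$
By independence and Lemma 1, with probability tending to one, $|\widetilde u_k^{(i)}(x_i)|\le CLD_{ik}^2\|\widetilde u_k^{(i)}\|_k$ for all $i,k$. Lemma 3(b) and $qL^4/N\le\epsilon$ now imply
$$|\widetilde u_k(x_i)|\le CLD_{ik}^2(\psi+\epsilon).$$
So $\zeta(\widetilde u)\le CL^3(\psi+\epsilon)$. Substituting this into (S8) yields
$$\psi\le C\epsilon,\qquad|\widetilde u_k(x_i)|\le\kappa_{ik}/2\quad\text{for all }i,k.\tag{S10}$$

Inequality (S9) remains valid when some blocks $u_k$ instead come from atoms of $\widehat f$ with $\delta\le\eta$. If such a block is outside $\mathcal U_k$, its parameter has an entry of size at least $\beta/2$ where $\Upsilon_k^*$ vanishes. Then $\|u_k-\widetilde u_k\|_k\ge c\beta$. By (S7), its linear term is at most
$$CNL^8\epsilon\,\|u_k-\widetilde u_k\|_k=o(N)\|u_k-\widetilde u_k\|_k^2.$$

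For all these $u$, put $v_k=u_k-\widetilde u_k$, so that $\|v_k\|_k\le C\eta$. If $|u_k(x_i)|>\kappa_{ik}$, then (S10) gives $|v_k(x_i)|>\kappa_{ik}/2\ge L^2D_{ik}^2\|v_k\|_k$ and
$$|u_k(x_i)|\le2|v_k(x_i)|\le4L^4D_{ik}^{-2}v_k(x_i)^2.$$
Lemma 3(d) therefore gives
$$\sum_i\xi_i(u)\le CqL^7\sum_k\|u_k-\widetilde u_k\|_k^2=o(N)\sum_k\|u_k-\widetilde u_k\|_k^2.\tag{S11}$$

**Step 3: Repairing the badly fitted families.** Call a family *good* if each of its atoms has a fitted atom with $\delta\le\eta$, and no other fitted parameter is at distance less than $\varrho/(2M)$ from the family. Write
$$f^*=g+t,\qquad\widehat f=\widehat g+r,$$
where $g$ consists of the good families and $\widehat g$ of their fitted atoms. Define $u_k$ as the log-ratio of the fitted to the true atom in good families, and set $u_k=0$ otherwise. Then $f_u=\widehat g+t$. Let $m$ be the total number of atoms in $t$ and $r$.

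Apply Proposition 1 to $t$ and $r$. Each bad family produces a site with $\delta_l>\eta$, through either a true atom without a close fit or an extra fitted atom. A site is produced in this way by at most two families. Families have at most $M$ members, and a fitted atom of $r$ either is paired with an atom of $t$ or has $\delta_l=1$. Hence at least $cm$ sites have $\delta_l>\eta$, and
$$h^2(t,r)\ge c\eta^2m/K_0.\tag{S12}$$

Write $\xi_i=\xi_i(u)$. By Lemma 3(a),
$$\widehat g(x_i)\le3e^{\xi_i}\{g(x_i)+n^{-2}f^*(x_i)\}.$$
If $z_i$ belongs to a good family, we also have $\widehat g(x_i)\ge e^{-\xi_i}\pi_{z_i}^*f_{z_i}^*(x_i)/3$. Let $\bar r$ be the sum of the brackets of the atoms of $r$, and set
$$Y(x,z)=\begin{cases}1+3\bar r(x)/\{\pi_z^*f_z^*(x)\},&z\text{ in a good family},\\ \{\bar r(x)+3g(x)+3n^{-2}f^*(x)\}/t(x),&\text{otherwise}.\end{cases}$$
Then $\widehat f(x_i)/f_u(x_i)\le e^{\xi_i}Y(x_i,z_i)$.

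The function $Y$ does not involve $\widehat g$. For each $m\ge1$ it ranges over a fixed set of at most $e^{CmqL}$ functions, so (S2) applies. Every parameter in $t$ or $r$ is at least $\varrho/(2M)$ from every parameter in $g$, and $\int(\bar r-r)\le n^{-3}$. Consequently,
$$E\sqrt Y\le\int g+\int\sqrt{tr}+\frac{Cm}{K_0^3}+\frac Cn=1+\tfrac12\int(r-t)-\tfrac12h^2(t,r)+\frac{Cm}{K_0^3}+\frac Cn.$$
Both $N/K_0^2$ and $qL$ are $o(\eta^2N)$. Thus (S2) and (S12) give
$$\Phi(\widehat f)\le\Phi(f_u)+\sum_i\xi_i-c\eta^2Nm.\tag{S13}$$
This also holds when $m=0$, because then $\widehat f=f_u$.

Normalizing $f_{\widetilde u}$ to a density cannot decrease $\Phi$. By (S10) and $\epsilon=o\{\min(1,\beta)\}$, the normalized function lies in $\widehat{\mathcal G}$. Since $\xi_i(\widetilde u)=0$, combining (S5), (S9), (S11), and (S13) gives
$$\Phi^\circ(\widetilde u)-1\le\Phi(\widehat f)\le\Phi^\circ(\widetilde u)+1-cN\sum_k\|u_k-\widetilde u_k\|_k^2-c\eta^2Nm.$$
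As $\eta^2N\to\infty$, we obtain $m=0$. We also obtain $\max_k\|u_k\|_k\le\psi+CN^{-1/2}\le C\epsilon$. This proves (S4).

### S.5 | Completion of the proof of Theorem 1

Part 1 and the first bound of part 2 follow from (S4). Part 3 follows from (S4), Condition 2, and $r_n=o(\beta)$.

**Total error.** We use the following inequality of Baraud (2010). Let $(Z_\vartheta)$ be a centered process with continuous paths and $Z_0=0$. Suppose that its index set lies in a $d$-dimensional space with norms $|\cdot|_1,|\cdot|_2$, within $\{|\vartheta|_1\le V,\ |\vartheta|_2\le B\}$. Suppose also that
$$\log Ee^{t(Z_\vartheta-Z_{\vartheta'})}\le\frac{t^2|\vartheta-\vartheta'|_1^2}{2(1-t|\vartheta-\vartheta'|_2)}\quad\text{for }0\le t<1/|\vartheta-\vartheta'|_2.$$
Then $\sup Z_\vartheta\le18\{V\sqrt{d+x}+B(d+x)\}$ with probability at least $1-e^{-x}$.

Parametrize sums of $K_0$ atoms on the true supports by $\vartheta_k=(\log(w_k/\pi_k^*),\Upsilon_k-\Upsilon_k^*)$. The total dimension is at most $3K_0q$. Restrict $\max_k\|\vartheta_k\|$ to be at most a small constant. Following the averaging device in van de Geer (2000), put
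$$X_\vartheta=\sum_i\log\frac{f_\vartheta+f^*}{2f^*}(x_i).$$

Along the segment from $\vartheta$ to $\vartheta'$, a summand has derivative $\sum_kw_kf_{\Upsilon_k}v_k/(f_\vartheta+f^*)$, evaluated at the current point. Here $v_k$ is a quadratic with $\|v_k\|_{\Upsilon_k}\le C\|\vartheta_k-\vartheta_k'\|$. By Jensen's inequality and $f^*\le f_\vartheta+f^*$, the $j$th absolute moment of the increment of a summand is at most
$$CK_0^{-1}\sum_k(Cj\|\vartheta_k-\vartheta_k'\|)^j.$$
So Baraud's condition holds for $Z=X-EX$, with $|\vartheta|_1=C\sqrt N\|\vartheta\|$, $|\vartheta|_2=C\max_k\|\vartheta_k\|$, and $B=C$.

When $f_\vartheta$ is a density, Proposition 1 gives
$$EX_\vartheta\le-nh^2\{f^*,(f_\vartheta+f^*)/2\}\le-\frac n{16}h^2(f^*,f_\vartheta)\le-cN\|\vartheta\|^2.$$
On the other hand, concavity of the logarithm gives $X_{\widehat\vartheta}\ge\{\ell(\widehat f)-\ell(f^*)\}/2\ge0$.

Consider the shell $\rho/2<\|\vartheta\|\le\rho$ with $N\rho^2=4^jC_1K_0q$, $j\ge1$. Apply Baraud's inequality with $x=c_1N\rho^2$, where $c_1$ is small and $C_1$ is large. Except with probability $e^{-x}$, every density in the shell has $X_\vartheta<0$. Summing over $j$ shows that $\|\widehat\vartheta\|^2=O_p(K_0q/N)$. The Cauchy–Schwarz inequality completes part 2.

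**Local maximum.** Shift one mean entry, or one symmetric pair of precision entries, of one fitted atom by $t$. Call the result $\widehat f_t$, and let $\dot\ell$ be the derivative of $\ell(\widehat f_t)$ at zero. The second derivative of a Gaussian log-density in such a coordinate is bounded uniformly in $x$. Jensen's inequality with the fitted membership probabilities therefore gives, for small $|t|$,
$$\ell(\widehat f_t)-\ell(\widehat f)\ge t\dot\ell-Cnt^2.$$
By (S3) and $\ell(\widehat f)\ge\ell(f^*)$, the left side is at most $CK_0qL=Cn\epsilon^2$. Taking $t=\pm\epsilon$ gives $|\dot\ell|/n\le C\epsilon=o\{\min(\lambda_1,\lambda_2)\}$, uniformly over coordinates. After an atom is split into copies, the derivative for each copy is a fraction of this derivative.

Take any $(\Omega,\pi)$ in a sufficiently small neighborhood of the split fit. The neighborhood may depend on the data and on $K$. By (S4), the penalties on the nonzero fitted entries, and on pairs of copies of different atoms, are constant there. We make two changes, neither of which decreases (1).

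First, set to zero all coordinates that vanish in the fit. By continuity of the derivatives, the saving in the sparsity penalties exceeds the loss in $\ell/n$. Distances between copies of one atom do not increase, so neither does the fusion penalty.

Second, replace the copies of each atom by their $\pi$-weighted average parameter. Let $\rho$ be the largest distance between two copies of one atom. First-order terms cancel, so $\ell/n$ changes by $O(\rho^2)$. The fusion penalty falls by at least $\lambda_3\rho/2$, and the sparsity penalties are unchanged.

The resulting density lies in $\widehat{\mathcal G}$, because it has the true supports and is within $o\{\min(1,\beta)\}$ of $f^*$ atom by atom. It has the same penalty as the split fit. Its likelihood is at most $\ell(\widehat f)$ by (2). This proves part 4. ∎

### S.6 | Proof of Theorem 2

We use Assouad's method. Let $\kappa=c_1/\sqrt{\max(N,q)}$ and $J=p+s/2$. In each $\Theta_l^*$, perturb the $p$ diagonal entries and the $s/2$ nonzero symmetric pairs by $\pm\kappa$. Each matrix moves by at most $c_1$ in Frobenius norm. For small $c_1=c_1(M)$, all resulting mixtures lie in $\widehat{\mathcal G}$ and keep their supports.

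Changing one sign gives a Kullback–Leibler divergence of at most $CN\kappa^2\le1/2$ between the labeled samples. Their total variation distance is then at most $1/2$. Under independent uniform signs, any rule therefore misidentifies each sign with probability at least $1/4$.

The open balls of radius $1/(2M)$ around the $\Upsilon_l^*$ are disjoint. If ball $l$ contains exactly one estimated parameter, read the signs for subgroup $l$ from that parameter. Otherwise choose them arbitrarily. Let $H_l\le J$ be the number of wrong signs. Under any labeling, there are three cases for subgroup $l$.

- It is assigned a parameter outside its ball. Its error is at least $1/(2M)-c_1\ge2\kappa\sqrt J$.
- It is assigned the only parameter in its ball. Its error is at least $\kappa\sqrt{H_l}\ge\kappa H_l/\sqrt J$.
- It is assigned one of several parameters in its ball. Another of these is assigned to a subgroup of the first kind, so this case occurs no more often than the first.

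The total error is thus at least $\kappa\sum_lH_l/\sqrt J$. The sum $\sum_lH_l$ is at most $K_0J$ and has mean at least $K_0J/4$. It is therefore at least $K_0J/8$ with probability at least $1/7$, and the same holds for some fixed choice of signs. Since $J\ge q/2$, the total error is then at least $cK_0\min\{1,\sqrt{q/N}\}$. ∎
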